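\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Iout}{\mathcal{I}^{out}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\spn}{\mathrm{span}}

\title{Stochastic Submodular Maximization with State-Dependent Costs:\\ A $(1/3-\epsilon)$-Approximation under an Exact Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit adaptive submodular maximization over items whose costs and contributions depend on random states. An \emph{inner} constraint bounds the realized cost in every realization, and an \emph{outer} constraint restricts the set of selected items. The approximation ratio of Tang (2021) for this problem is at most $0.111$. Yang et al.\ (2022) obtained $0.1967$ when the outer constraint is absent or is a partition matroid. Both algorithms take pseudo-polynomial time. We give a pseudo-polynomial $(1/3-\epsilon)$-approximation when the outer constraint is absent or is a cardinality constraint. The main tool is a summary of the optimal policy's spending in $O_\epsilon(\log C)$ bits, accurate enough to meet the budget $C$ with no augmentation. We also obtain the ratio $0.212$ for every matroid, and we improve Tang's ratio for every outer constraint that has a monotone contention resolution scheme. These two results take polynomial time. None of our results assumes that better states cost more.
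\end{abstract}

\section{Introduction}
We consider the constrained stochastic submodular maximization problem of \citet{tang}. Each item is in a random state, which determines its cost and its contribution to a monotone lattice-submodular utility. A policy selects items one at a time and sees the state of an item only after committing to it. The realized cost may never exceed a budget $C$ (the inner constraint), and the selected set must belong to a downward-closed family (the outer constraint). Suppose that this family has a monotone $(\beta,\gamma)$-balanced contention resolution scheme (CRS) and that costs increase with the state. Tang's main theorem then gives, in pseudo-polynomial time, the ratio
\begin{equation}\label{eq:tang}
\gamma(1-2b')(1-e^{-b'})-o(1),\qquad b'=\min\{\beta,1/4\}.
\end{equation}
We improve this ratio for all $\beta$ and $\gamma$, and we drop the assumption on costs. The table lists our results up to an additive $\epsilon$, with $b=\min\{\beta,0.44\}$.

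\begin{center}\small
\begin{tabular}{llll}
\hline
Outer constraint & Previous ratio & Our ratio & Our running time\\
\hline
none & $0.1967$ (Yang et al.) & $1/3$ & pseudo-polynomial\\
cardinality & at most $0.111$ (Tang) & $1/3$ & pseudo-polynomial\\
one item per group & $0.1967$ (Yang et al.) & $0.212$ & polynomial\\
any matroid & $0.099$ (Tang) & $0.212$ & polynomial\\
$(\beta,\gamma)$-balanced CRS & \eqref{eq:tang} (Tang) & $\gamma(1-b)(1-e^{-b})$ & polynomial\\
\hline
\end{tabular}
\end{center}

The ratio $1/3$ comes from a new relaxation. Suppose that the optimal policy merely simulates each of its steps with probability $\epsilon$. It then saves some budget, and later costs need to be recorded only to a precision proportional to the savings. A cost that takes many bits to record would, if simulated, multiply the savings by a large factor. Since the savings never exceed $C$, the whole record has $O_\epsilon(\log C)$ bits in expectation. The short records form a tree of pseudo-polynomial size, and we optimize over flows in this tree.

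Two of the applications in \citet{tang} have a cardinality outer constraint, so the ratio $1/3$ applies to them.

\textbf{Coupons.} A seller may approach $k$ customers and pays only for the coupons that are redeemed.

\textbf{Crowd work.} A requester may hire $k$ workers and pays each according to the quality delivered.

\emph{Related works.} State-dependent costs were introduced by \citet{fukunaga}, who obtained $(1-e^{-1/4})/2$ without outer constraints from the relaxation of \citet{gupta}. \citet{yang} improved this to $(1-e^{-1/2})/2\approx0.1967$. They allow a partition matroid with unit capacities, and they also treat a model in which the last item may overflow. Their relaxation is that of \citet{ma}, who obtained $1/2-\epsilon$ for additive objectives. For additive objectives, near-optimal policies are known when the budget is enlarged by a factor $1+\epsilon$ \citep{bhalgat,liyuan}. Our phases are in the spirit of the blocks used in those papers, but we do not enlarge the budget. Our analysis on the tree adapts the greedy exchange argument of \citet{fisher}, and we use gradient ascent much as \citet{hassani} do. Linear programming methods for general submodular Markov decision processes are developed by \citet{rohwedder}.

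Our other two results use Ma's relaxation and the stochastic continuous greedy algorithm of \citet{asadpour}. The matroid rounding combines the local-ratio weights of \citet{barnoy} for intervals with those of \citet{garg} for matroids. It evaluates them in a contracted matroid, as in \citet{kleinberg}. The rounding for a general CRS combines Tang's framework with the phantom items of \citet{yang} and the interval scheme of \citet{feldman}.

\section{Preliminaries and Problem Formulation}
\paragraph{Lattice-submodular functions} The items are $I=\{1,\dots,n\}$ and the states are $[B]=\{1,\dots,B\}$. In a vector $u\in\{0,\dots,B\}^I$, the entry $0$ marks an unselected item. Write $f(i,s\mid u)=f(u\vee s\one_i)-f(u)$, where $\vee$ is the coordinatewise maximum. The utility $f$ is nonnegative, monotone and \emph{lattice submodular}: $f(i,s\mid u)\ge f(i,s\mid u')$ whenever $u\le u'$. It is given by a value oracle. We may assume that $f(0)=0$.

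\paragraph{Items and States} The states $\Phi(i)$ are independent and have known distributions $p_i$. The costs $c_i(s)\ge0$ and the budget $C\ge1$ are arbitrary integers. We write $c_i$ for the random cost $c_i(\Phi(i))$. The vector $\Phi_S$ agrees with $\Phi$ on $S$ and is zero elsewhere. Define
\[
\Delta_i(u)=\sum_sp_i(s)f(i,s\mid u),\qquad \mu=\max_i\Delta_i(0),\qquad \overline f(S)=\E f(\Phi_S).
\]
For $i\notin S$, the marginal value $\overline f(i\mid S)=\overline f(S\cup\{i\})-\overline f(S)$ equals $\E\Delta_i(\Phi_S)$. Hence $\overline f$ is monotone and submodular, and its marginal values can be estimated from samples that lie in $[0,\mu]$.

\paragraph{Adaptive Policy and Problem Formulation} A policy $\pi$ selects distinct items sequentially, using the states it has seen and its own coins. Its value is $f_{avg}(\pi)=\E f(\Phi_S)$, where $S$ is the selected set. Let $\Iout\subseteq2^I$ be downward closed.

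\begin{definition}
A policy is \emph{feasible} if, for every realization $\phi$ and every outcome of its coins, the selected set $S$ satisfies $\sum_{i\in S}c_i(\phi(i))\le C$ and $S\in\Iout$.
\end{definition}

Thus item $i$ may be selected only when the amount already spent is at most $d_i=C-\max_sc_i(s)$. We discard items with $d_i<0$ or $\{i\}\notin\Iout$. Fix a deterministic optimal feasible policy $\pi^{opt}$, and let $\OPT$ be its value. Then $\mu\le\OPT$, and we assume $\mu>0$. To \emph{simulate} item $i$ means to sample a state from $p_i$ with private coins. This costs nothing, earns nothing and reveals nothing about $\Phi(i)$. Our guarantees are in expectation over all randomness, including that used to compute the policy.

We use the standard regret bound for online gradient ascent with lazy projections \citep{zinkevich,shalev}.

\begin{lemma}\label{lem:regret}
Let $Y$ be a closed convex set whose points have norm at most $\Gamma$. Let $g_1,\dots,g_T$ be any vectors of norm at most $\Gamma'$, and let $y_t$ be the Euclidean projection of $\frac{\Gamma}{\Gamma'\sqrt T}\sum_{t'<t}g_{t'}$ onto $Y$. Then $\sum_tg_t\cdot(y-y_t)\le2\Gamma\Gamma'\sqrt T$ for every $y\in Y$.
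\end{lemma}

\section{Continuous Optimization Phase}
We use two relaxations. The first is for cardinality constraints and the second is for general outer constraints.

\subsection{A Tree-Indexed Relaxation}\label{sec:tree}
Let $\Iout=\{S:|S|\le k\}$ with $k\le n$. The problem without an outer constraint is the case $k=n$. Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and put
\[
\eta=\epsilon^3/1000,\qquad M=\eta^{-2},\qquad \ell=\lceil\log_2(1+C)\rceil,\qquad K=8^M\ell .
\]
If $k<1/\eta$, dynamic programming over at most $(nB+1)^k$ partial realizations finds an optimal policy. So we assume that $\eta k\ge1$.

A \emph{draw} is an item together with a real or simulated state. Draws are grouped into \emph{phases}. A phase opens by announcing two numbers:
\begin{itemize}
\item a \emph{level} $h\in\{0,\dots,M+\ell\}$, which defines its \emph{unit} $\delta=2^{h-2M}$;
\item a \emph{quota} $a\in[0,3\eta k]$, which is a multiple of $\eta k/K$.
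\end{itemize}
A draw of cost $c$ is \emph{small} if $c\le\eta\delta$, and \emph{large} otherwise. A large draw ends the phase with \emph{outcome} $o=\lceil c/\delta\rceil\in\{1,\dots,4^MC\}$. A phase may also be closed voluntarily, with outcome $0$.

A \emph{node} is a sequence $v=(h_1,a_1,o_1,\dots,h_{m-1},a_{m-1},o_{m-1},h_m,a_m)$. It describes $m-1$ completed phases and one open phase, whose unit and quota we denote by $\delta_v$ and $a_v$. The node is \emph{admissible} if $h_1\le\dots\le h_m$ and
\begin{equation}\label{eq:adm}
\sum_{j<m}\log_2(2+o_j)<K,\qquad \sum_{j\le m}a_j+|\{j<m:o_j>0\}|\le(1-\epsilon/2)k.
\end{equation}
A \emph{transcript} is either the empty sequence or an admissible node $v$ followed by an outcome $o$, written $v\circ o$. The \emph{children} of a transcript $\tau$ are the admissible nodes of the form $(\tau,h,a)$.

\begin{lemma}\label{lem:size}
There are $(2C)^{O_\epsilon(1)}$ admissible nodes and transcripts.
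\end{lemma}
\begin{proof}
Give a finite sequence of outcomes the weight $\prod_j(2+o_j)^{-2}$. Since $\sum_{o\ge0}(2+o)^{-2}<2/3$, all sequences together weigh less than $3$. A sequence that satisfies \eqref{eq:adm} weighs more than $4^{-K}$, so there are at most $3\cdot4^K$ such sequences. Each has $m\le K$. It therefore admits at most $4^K$ nondecreasing sequences of levels, and at most $2^{K+K/\eta}$ sequences of quotas with sum at most $k$. Finally, a node has at most $4^MC+1$ outcomes.
\end{proof}

The variable $r(v)$ stands for the probability of reaching the admissible node $v$, and $z(\tau)$ for the probability of stopping at the transcript $\tau$. The variable $y(v,i)$ stands for the expected number of draws of item $i$ at $v$, and $y(v,0)$ for the probability of closing $v$ voluntarily. The flow into a transcript is given by $\inn(\emptyset)=1$, $\inn(v\circ0)=y(v,0)$ and
\[
\inn(v\circ o)=\sum_{i\in I}y(v,i)\Pr\big[c_i>\eta\delta_v,\ \lceil c_i/\delta_v\rceil=o\big]\qquad(o\ge1).
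\]
Let \textbf{P1} be the polytope of nonnegative vectors $\by=(y,r,z)$ that satisfy, for all $v$ and $\tau$,
\begin{align}
&r(v)=\sum_o\inn(v\circ o),\qquad \inn(\tau)=z(\tau)+\sum_{v'\text{ child of }\tau}r(v'),\tag{C1}\\
&\sum_{i\in I}y(v,i)\Pr[c_i\le\eta\delta_v]\le a_v\,r(v),\tag{C2}\\
&\sum_{i\in I}y(v,i)\,\E\big[c_i\one\{c_i\le\eta\delta_v\}\big]\le(1+\eta)\delta_v\,r(v).\tag{C3}
\end{align}
All coordinates of such a vector are at most $1+n$.

\paragraph{The reference run} We now encode $\pi^{opt}$ as a point of \textbf{P1}. This construction is used only in the analysis. Let $\pi^{opt}$ select $i_1,\dots,i_N$, with states $s_j$ and costs $\hat c_j$. Declare each step \emph{hidden} independently with probability $\epsilon$, and put
\[
\sigma_j=1+\sum_{j'<j,\ j'\text{ hidden}}\hat c_{j'}\le1+C .
\]
Choose an independent uniform offset $h_0\in\{0,\dots,M-1\}$. Step $j$ has level $h_0+\lfloor\log_2\sigma_j\rfloor$, so its unit $\delta_j$ satisfies
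\begin{equation}\label{eq:unit}
2^{-2M-1}\sigma_j\le\delta_j\le2^{-M}\sigma_j\le\eta^2\sigma_j .
\end{equation}
Divide the steps into consecutive phases. The draws of a phase are its steps that are not hidden. A phase ends after step $j$ as soon as one of the following conditions holds, and its \emph{type} is the first that applies:
\begin{enumerate}
\item[(a)] step $j$ is a large draw;
\item[(b)] the total cost of the small draws of the phase is at least its unit;
\item[(c)] $j=N$, or $j$ is a multiple of $\lceil\eta k\rceil$, or step $j+1$ has a higher level.
\end{enumerate}
Phases of types (b) and (c) have outcome $0$. All steps of a phase have the same level, and there are at most $2\eta k$ of them. The quota of a phase is the conditional expectation of its number of small draws, rounded up to a multiple of $\eta k/K$. Here we condition on $h_0$ and on the coins and states of all earlier steps.

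The \emph{truncated run} stops just before opening an inadmissible node, if that ever happens. Let $\by^*$ record its probabilities and expected numbers of draws.

\begin{lemma}\label{lem:ref}
The point $\by^*$ belongs to \textbf{P1}. Truncation occurs with probability at most $2\epsilon$.
\end{lemma}
\begin{proof}
Whether step $j$ is a draw of item $i$ at node $v$ is determined before $\Phi(i)$ is seen. This gives (C1). It also shows that the left sides of (C2) and (C3) are the expected number and the expected cost of the small draws at $v$. So (C2) follows from the choice of quotas, and (C3) follows from rule (b).

For the second claim, consider the run without truncation. The coin of step $j$ is independent of $\hat c_j$ and $\sigma_j$, and $\sigma_{j+1}/\sigma_j=1+\hat c_j/\sigma_j$ when the step is hidden. Hence
\[
\E\sum_j\log_2(1+\hat c_j/\sigma_j)=\epsilon^{-1}\,\E\log_2\sigma_{N+1}\le\ell/\epsilon .
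\]
By \eqref{eq:unit} and concavity, $\Lambda=\sum_j\log_2(1+\hat c_j/\delta_j)$ has mean at most $2^{2M+1}\ell/\epsilon$.

We charge $\sum\log_2(2+o)$, taken over all phases, to $\Lambda$. The large draw of a phase of type (a) contributes some $x\ge\eta$ to $\Lambda$, and $\log_2(2+o)\le2+x\le3x/\eta$. A phase of type (b) contributes at least $1$ to $\Lambda$, because $\log_2(1+x)\ge x$ on $[0,1]$. There are at most $\ell+1/\eta+1$ phases of type (c). Therefore
\[
\E\sum\log_2(2+o)\le\frac3\eta\E\Lambda+\ell+\frac1\eta+1\le\frac{9\cdot4^M\ell}{\eta\epsilon}\le\epsilon K.
\]
With probability at least $1-\epsilon$ the sum is below $K$. In that case there are at most $K$ phases, and all nodes satisfy the first condition in \eqref{eq:adm}.

Let $N_m$ be the number of small draws in phase $m$, and let $\overline N_m$ be its conditional expectation before rounding. The martingale sum $\sum_m(\overline N_m-N_m)$ has second moment at most $\E\sum_mN_m^2\le2\eta k^2$. It thus exceeds $\epsilon k/8$ with probability at most $128\eta/\epsilon^2$. The total number of draws is dominated by a binomial variable with parameters $k$ and $1-\epsilon$. It thus exceeds $(1-\epsilon)k+\epsilon k/8$ with probability at most $64/(\epsilon^2k)\le64\eta/\epsilon^2$. These two probabilities sum to at most $\epsilon$.

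Outside the three exceptional events, rounding adds at most $\eta k$ to the quotas. The left side of the second condition in \eqref{eq:adm} is then at most $(1-\epsilon+\epsilon/4+\eta)k\le(1-\epsilon/2)k$.
\end{proof}

The linear functions that we optimize over \textbf{P1} depend on the rounding, so we define them in Section~\ref{sec:card}.

\subsection{A Time-Indexed Relaxation}
Let $P\subseteq[0,1]^I$ be a downward-closed polytope that contains the indicator vectors of $\Iout$ and admits linear optimization in polynomial time. For a matroid, $P$ is the matroid polytope. A \emph{pair} is $e=(i,t)$ with $t\in\{0,\dots,d_i\}$. Let \textbf{P2} be the set of nonnegative vectors $x$, indexed by pairs, such that $\overline x(i)=\sum_tx(i,t)$ defines a point of $P$ and
\begin{equation}
\sum_{(i,t'):\,t'\le t}x(i,t')\Pr[c_i>t-t']\le1\qquad\text{for all }t.\tag{C4}
\end{equation}
Regard cost as processing time, and let $x^*(i,t)$ be the probability that $\pi^{opt}$ starts $i$ at time $t$. At most one item occupies the slot $[t,t+1)$, so $x^*\in\textbf{P2}$.

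The number of variables grows with $C$. The next lemma avoids this dependence. It rounds a monotone dynamic program, as in \citet{halman}.

\begin{lemma}\label{lem:linear}
Given $w\in[0,\mu]^I$ and $\zeta>0$, one can find $x\in\textbf{P2}$ with $w\cdot\overline x\ge w\cdot\overline x^*-\zeta\mu$ in time polynomial in $1/\zeta$ and the binary input size.
\end{lemma}
\begin{proof}
Fix $\lambda\in\prod_i[0,w_i]$. Consider schedules that may idle, may use independent copies of an item, make at most $n$ starts, and earn $\lambda_i$ for each start of $i$ by time $d_i$. Put $V_0=0$. For $0\le t\le C$, let $V_{j+1}(t)$ be
\[
\max\Big\{0,\ \max_{i:\,d_i\ge t}\big(\lambda_i+\E V_j(t+c_i)\big)\Big\}
\]
rounded down to a multiple of $\zeta\mu/(2n)$. For $j\le n$, the function $V_j$ is nonincreasing and has $O(n^2/\zeta+1)$ constant pieces, which binary search finds. By induction, $V_n(0)\ge\lambda\cdot\overline x^*-\zeta\mu/2$.

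With $j$ starts left at time $t$, stop if $V_j(t)=0$. Otherwise idle until the right end of the current piece, and start a maximizing item there. This schedule earns at least $V_n(0)$ and uses polynomially many start times. Its vector $x^\lambda$ of expected numbers of starts is computed by forward recursion. This vector satisfies (C4) and has total mass at most $n$.

Let $u^\lambda$ maximize $(w-\lambda)\cdot u$ over $P$. Then $(w-\lambda)\cdot u^\lambda+\lambda\cdot\overline x^\lambda\ge w\cdot\overline x^*-\zeta\mu/2$. Apply Lemma~\ref{lem:regret} to the box $\prod_i[0,w_i]$, with $g_t=u^{\lambda_t}-\overline x^{\lambda_t}$. After polynomially many rounds, the averages $u$ and $x$ satisfy
\[
(w-\lambda)\cdot u+\lambda\cdot\overline x\ge w\cdot\overline x^*-\zeta\mu\qquad\text{for every $\lambda$ in the box.}
\]
The minimum of the left side is $\sum_iw_i\min\{u(i),\overline x(i)\}$. Scale down the variables of each item $i$ so that they sum to $\min\{u(i),\overline x(i)\}$. The resulting vector is in \textbf{P2}.
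\end{proof}

Let $F(u)=\E\overline f(S)$, where $S$ contains each $i$ independently with probability $u(i)$.

\begin{lemma}\label{lem:cg}
For $b\in(0,1]$ and $\epsilon\in(0,1)$, a randomized polynomial-time algorithm finds $x\in b\cdot\textbf{P2}$ with $\E F(\overline x)\ge(1-e^{-b}-\epsilon)\OPT$.
\end{lemma}
\begin{proof}
We follow \citet{asadpour}. Fix $u$, and sample $S$ and a copy $\Phi'$ of $\Phi$ independently of the run of $\pi^{opt}$. The utility of that run is at most $f(\Phi'_S)+\sum_jf(i_j,s_j\mid\Phi'_{S\setminus\{i_j\}})$. Whether $\pi^{opt}$ selects $i$ is independent of $\Phi(i)$. Taking expectations gives $\OPT\le F(u)+\nabla F(u)\cdot\overline x^*$.

Start at $x=0$ and make $T=\lceil4n^2/\epsilon\rceil$ steps. In each step, estimate every coordinate of $\nabla F(\overline x)$ with expected absolute error at most $\epsilon\mu/(4n)$. Apply Lemma~\ref{lem:linear} to the estimate with $\zeta=\epsilon/4$, and add $b/T$ times the result to $x$. The second derivatives of $F$ are at most $\mu$ in absolute value. So each step increases $\E F(\overline x)$ by at least $\frac bT\big((1-\epsilon)\OPT-\E F(\overline x)\big)$. Solving this recurrence proves the lemma.
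\end{proof}

\section{Rounding Phase: Cardinality Constraints}\label{sec:card}
We use the notation of Section~\ref{sec:tree}. A \emph{history} $A$ is an ordered list of distinct items with their states, which we also regard as a state vector. For $i\in A$, let $A_{<i}$ be the part of the list before $i$. Item $i$ is \emph{eligible} at $A$ if $i\notin A$, $|A|<k$, and the cost of $A$ is at most $d_i$.

\subsection{Algorithm Design}
Every $\by\in\textbf{P1}$ defines a policy $\pi^{\by}$, which starts at the empty transcript. Put $Y_v=y(v,0)+\sum_{i\in I}y(v,i)$.
\begin{enumerate}
\item At a transcript $\tau$, stop with probability $z(\tau)/\inn(\tau)$, and move to each child $v$ with probability $r(v)/\inn(\tau)$.
\item At a node $v$, pick $i\in I\cup\{0\}$ with probability $y(v,i)/Y_v$. If $i=0$, move to $v\circ0$.
\item If $i\ne0$, draw $i$: select it if it is eligible, and simulate it otherwise. After a small draw, repeat Step 2. After a large draw with outcome $o$, move to $v\circ o$.
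\end{enumerate}
The policy is feasible because it selects only eligible items.

\paragraph{Shadow histories} To compare $\pi^{\by}$ with other flows, we describe what it would hold at any place in the tree. Generate the following draws independently for each node $v$ with $r(v)>0$, where $\theta_v=1-r(v)/Y_v$.
\begin{itemize}
\item Choose $g\ge0$ with probability $(1-\theta_v)\theta_v^g$, and generate $g$ independent small draws.
\item For each $o\ge1$ with $\inn(v\circ o)>0$, generate one large draw with outcome $o$.
\end{itemize}
In both cases, a draw $(i,s)$ of the required kind has probability proportional to $y(v,i)p_i(s)$. Nodes and outcomes with no flow receive no draws.

Now walk down a path of the tree. At each node, read its small draws and then the large draw, if any, of the outcome taken. Keep a draw when its item is eligible at the history kept so far. Let $A_\tau$ be the history on arrival at $\tau$, and let $A_v$ be the history just after the small draws of $v$. Note that $A_v$ does not depend on how the path continues.

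Put $H=n\mu/\epsilon$ and define
\begin{align*}
D(A)&=\sum_{i\in A}\Delta_i(A_{<i}),\qquad \kappa(A)=(1+\epsilon)\min\{f(A),H\}+D(A),\\
w(v,i)&=\E\big[\one\{i\text{ is eligible at }A_v\}\,\Delta_i(A_v)\big].
\end{align*}
The shadow histories of $\by$ define a linear function of $\by'=(y',r',z')$:
\[
L_{\by}(\by')=\sum_\tau z'(\tau)\,\E\kappa(A_\tau)+\sum_v\sum_{i\in I}y'(v,i)\,w(v,i).
\]
One sample of the shadow histories gives an unbiased estimate of the coefficient vector of $L_{\by}$, with entries in $[0,3n\mu/\epsilon]$.

\paragraph{The policy $\pi^{tree}$} Run the iteration of Lemma~\ref{lem:regret} on \textbf{P1}, where $g_t$ is a fresh estimate of the coefficient vector of $L_{\by_t}$. Take $T=\lceil(2\Gamma\Gamma'/(\epsilon\mu))^2\rceil$. Then choose $t$ uniformly from $\{1,\dots,T\}$ and execute $\pi^{\by_t}$.

\subsection{Performance Analysis}
We prove three lemmas. The first bounds $L_{\by}(\by)$ by the value of $\pi^{\by}$. The second shows that a shadow history can almost always afford the next item of $\pi^{opt}$. The third deduces that $L_{\by}(\by^*)$ is nearly $\OPT$ or more, whatever $\by$ is.

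\begin{lemma}\label{lem:self}
For every $\by\in\textbf{P1}$, $L_{\by}(\by)\le(3+\epsilon)f_{avg}(\pi^{\by})$.
\end{lemma}
\begin{proof}
Given the past, a drawn item $i$ has state distribution $p_i$, whether it is selected or simulated. Each pick at $v$ is therefore a small draw with probability $\theta_v$, and leads to $v\circ o$ with probability $\inn(v\circ o)/Y_v$. In particular, the small draws at $v$ are independent of the way in which the phase ends. By (C1), the policy reaches $v$ with probability $r(v)$ and stops at $\tau$ with probability $z(\tau)$. Given that it stops at $\tau$, its history is distributed as $A_\tau$.

A selection increases $f$ and $D$ by the same amount in conditional expectation. So the first sum in $L_{\by}(\by)$ is at most $(2+\epsilon)f_{avg}(\pi^{\by})$.

The policy reaches $v$, makes $g$ small draws there and then picks $i$ with probability
\[
r(v)\,\theta_v^g\,y(v,i)/Y_v=y(v,i)(1-\theta_v)\theta_v^g.
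\]
At that moment its history is distributed as $A_v$ conditioned on $g$ small draws at $v$. Summing over $g$, its expected gain from item $i$ at node $v$ is exactly $y(v,i)w(v,i)$. So the second sum equals $f_{avg}(\pi^{\by})$.
\end{proof}

Fix $\by\in\textbf{P1}$, and generate its shadow histories independently of the reference run. If step $j$ belongs to the truncated run and is made at node $v$, write $A^j=A_v$. Call such a step \emph{blocked} if $|A^j|=k$ or the cost of $A^j$ exceeds $\hat c_1+\dots+\hat c_{j-1}$.

\begin{lemma}\label{lem:block}
Given any realization of $\Phi$, each step $j$ is blocked with probability at most $\epsilon$.
\end{lemma}
\begin{proof}
Fix the realization throughout. First condition also on the coins and the offset, and suppose that step $j$ belongs to the truncated run. This fixes the path to its node.

\emph{Number of items.} By (C2), the number of small shadow draws at a node $v$ is geometric with mean $g_v\le a_v$. Its variance is $g_v(1+g_v)\le4\eta k\,a_v$. By \eqref{eq:adm}, the number of draws read in forming $A^j$ has mean at most $(1-\epsilon/2)k$ and variance at most $4\eta k^2$. It reaches $k$ with probability at most $16\eta/\epsilon^2\le\epsilon/2$.

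\emph{Cost.} Let $Q_v$ be the total cost of the small shadow draws at $v$, and let $c$ be the cost of one of them. By (C3), $\E Q_v\le(1+\eta)\delta_v$. Moreover,
\[
\mathrm{Var}(Q_v)=g_v\E[c^2]+(g_v\E c)^2\le\eta\delta_v\E Q_v+(\E Q_v)^2\le2\delta_v^2.
\]
Let $X$ be the cost of $A^j$ minus the cost of the reference draws before step $j$. The hidden steps before $j$ cost $\sigma_j-1$, and costs are integers. So the cost of $A^j$ exceeds $\hat c_1+\dots+\hat c_{j-1}$ only if $X\ge\sigma_j$.

Let $S_a$, $S_b$ and $S_c$ be the sums of the units of the earlier reference phases of each type. Include the current phase in $S_c$, and put $S=S_a+S_b+S_c$. Two large draws with the same outcome differ in cost by less than one unit, and a phase of type (b) costs at least one unit. Hence $X\le\sum_vQ_v+S_a-S_b$, where the sum is over the path. By \eqref{eq:unit}, the standard deviation of $\sum_vQ_v$ is at most $\sqrt{2\eta^2\sigma_jS}\le\eta(S+\sigma_j)$. Therefore
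\begin{equation}\label{eq:excess}
\E X^+\le(1+2\eta)S+S_a-S_b+\eta\sigma_j\le3S_a+2\eta S_b+2S_c+\eta\sigma_j .
\end{equation}
If step $j$ is lost to truncation, set $X=0$ and take $S_a,S_b,S_c$ from the run without truncation. Then \eqref{eq:excess} still holds.

We bound the three sums in terms of $Z=\sum_{j'<j}\min\{\hat c_{j'},\sigma_{j'}\}$. Neither $Z$ nor $\sigma_j$ depends on the offset.
\begin{itemize}
\item A small draw $j'$ has $\hat c_{j'}\le\sigma_{j'}$, so $S_b\le Z$.
\item The earlier phases that end at a change of level have distinct units below $\delta_j$, which sum to at most $\delta_j$. At most $1/\eta$ other earlier phases have type (c). So $S_c\le(2+1/\eta)\delta_j\le2\eta\sigma_j$.
\item We have $S_a\le\sum_{j'<j}\delta_{j'}\one\{\delta_{j'}<\hat c_{j'}/\eta\}$. As the offset varies, $\delta_{j'}$ runs over $M$ distinct powers of two, all at most $\sigma_{j'}$. So the average of the $j'$th term is at most $\frac2M\min\{\hat c_{j'}/\eta,\sigma_{j'}\}$, and the average of $S_a$ is at most $2\eta Z$.
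\end{itemize}
Apply Markov's inequality to \eqref{eq:excess}, and average over the offset and the coins. This gives
\[
\Pr[X\ge\sigma_j]\le8\eta\,\E[Z/\sigma_j]+5\eta.
\]

It remains to bound $\E[Z/\sigma_j]$. For $j'<j$, let $\sigma'$ be $\sigma_j$ without the contribution of step $j'$. It is independent of the coin of that step, and $\sigma_{j'}\le\sigma'\le\sigma_j$. Thus
\[
\E\frac{\min\{\hat c_{j'},\sigma_{j'}\}}{\sigma_j}\le\E\frac{2\hat c_{j'}}{\hat c_{j'}+\sigma'}=\frac2\epsilon\,\E\frac{\hat c_{j'}\one\{j'\text{ is hidden}\}}{\sigma_j}.
\]
Summing over $j'$ gives $\E[Z/\sigma_j]\le2/\epsilon$. Hence $\Pr[X\ge\sigma_j]\le21\eta/\epsilon\le\epsilon/2$.
\end{proof}

\begin{lemma}\label{lem:cut}
For every $\by\in\textbf{P1}$, $L_{\by}(\by^*)\ge(1-4\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Let $G$ be the set of steps of the truncated run that are neither hidden nor blocked, and let $O_G$ be their state vector. We show that $(1-4\epsilon)\OPT\le\E f(O_G)\le L_{\by}(\by^*)$.

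Let $m_j\ge0$ be the gain of $\pi^{opt}$ at step $j$, which is a function of $\Phi$. By submodularity, $f(O_G)\ge\sum_{j\in G}m_j$. The hidden steps have expected total gain $\epsilon\OPT$. By Lemma~\ref{lem:block}, the blocked steps have expected total gain at most $\epsilon\OPT$. Truncation is decided from the past alone. Given that past, the remainder of $\pi^{opt}$ is itself a feasible policy on unobserved items, so by submodularity its expected gain is at most $\OPT$. By Lemma~\ref{lem:ref}, truncation loses at most $2\epsilon\OPT$. This proves the first inequality.

Let $\tau$ be the final transcript of the truncated run. Let $A'$ be the longest prefix of $A_\tau$ with $f(A')\le H$. Then
\[
f(O_G)\le\min\{f(A_\tau),H\}+\sum_{j\in G}f(i_j,s_j\mid A').
\]
Each $A^j$ is a prefix of $A_\tau$, and it is a prefix of $A'$ if $f(A^j)\le H$. Also, if $j\in G$ and $i_j\notin A^j$, then $i_j$ is eligible at $A^j$, because $\hat c_1+\dots+\hat c_{j-1}\le d_{i_j}$. So for $j\in G$,
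\begin{align*}
f(i_j,s_j\mid A')\le{}&\one\{f(A^j)>H\}\,f(i_j,s_j\mid0)+\one\{i_j\in A^j\}\,f(i_j,s_j\mid A^j_{<i_j})\\
&+\one\{i_j\text{ is eligible at }A^j\}\,f(i_j,s_j\mid A^j).
\end{align*}
Sum the right side over all draws of the truncated run. Given the shadow histories, the offset, the earlier steps and the coin of step $j$, the state $s_j$ has distribution $p_{i_j}$. In expectation we may therefore replace each $f(i_j,s_j\mid\cdot)$ by $\Delta_{i_j}(\cdot)$.

After this replacement, the first terms sum to at most $n\mu\one\{f(A_\tau)>H\}\le\epsilon\min\{f(A_\tau),H\}$. The second terms sum to at most $D(A_\tau)$, because the items $i_j$ are distinct. The reference run is independent of the shadow histories, so the third terms have expected sum $\sum_{v,i}y^*(v,i)w(v,i)$. For the same reason, the expected value of $\kappa$ at the final transcript is the first sum in $L_{\by}(\by^*)$. This proves the second inequality.
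\end{proof}

Lemmas~\ref{lem:regret}, \ref{lem:self} and~\ref{lem:cut} give our main theorem.

\begin{theorem}\label{thm:main}
Suppose that the outer constraint is a cardinality constraint or is absent. For every fixed $\epsilon>0$, a feasible policy of value at least $(1/3-\epsilon)\OPT$ can be computed and executed in expected time polynomial in the input size and $C$.
\end{theorem}
\begin{proof}
Given $\by_t$, the estimate $g_t$ is unbiased. Taking expectations in Lemma~\ref{lem:regret} gives
\[
(3+\epsilon)f_{avg}(\pi^{tree})\ge\frac1T\sum_t\E L_{\by_t}(\by_t)\ge\frac1T\sum_t\E L_{\by_t}(\by^*)-\epsilon\mu\ge(1-5\epsilon)\OPT.
\]
So the ratio is at least $1/3-2\epsilon$, and we rescale $\epsilon$.

By Lemma~\ref{lem:size}, the size of \textbf{P1} and the numbers $\Gamma$, $\Gamma'/\mu$ and $T$ are polynomially bounded. Each projection is a convex quadratic program. By (C2), the expected number of small draws at a node is at most $n$.
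\end{proof}

\section{Rounding Phase: General Outer Constraints}
Let $x\in b\cdot\textbf{P2}$ be given by Lemma~\ref{lem:cg}. We consider only the polynomially many pairs in its support, ordered by time and then by item. For a set $R$ of pairs, $R_{>e}$ and $R_{\ge e}$ denote its suffixes, and $I(R)$ denotes its set of items.

A pair $e=(i,t)$ with cost $c$ \emph{covers} a later pair $e'=(i',t')$ if $t+c>t'$. This has probability $\omega(e,e')=\Pr[c_i>t'-t]$. By (C4),
\begin{equation}\label{eq:load}
\sum_{e<e'}x_e\,\omega(e,e')\le b\qquad\text{for every }e'.
\end{equation}
Suppose that a policy selects pairs in order, and never selects one that is covered by an earlier selection. By induction, it has spent at most $t\le d_i$ when it selects $(i,t)$. It therefore meets the inner constraint.

\subsection{Contention Resolution Scheme}
\begin{definition}[\citealp{chekuri}]
A \emph{$(\beta,\gamma)$-balanced CRS} for $P$ provides, for each $u\in\beta P$, a randomized map $\chi$ with $\chi(S)\subseteq S$ and $\chi(S)\in\Iout$. If $S$ contains each $i$ independently with probability $u(i)$, then $\Pr[i\in\chi(S)\mid i\in S]\ge\gamma$. The scheme is \emph{monotone} if $\Pr[i\in\chi(S)]\ge\Pr[i\in\chi(S')]$ for all fixed sets with $i\in S\subseteq S'$.
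\end{definition}
We assume that $\chi$ can be evaluated in polynomial time.

\subsection{Algorithm Design}
\paragraph{The policy $\pi^{mat}$} Let $\Iout$ be a matroid. Extend it to pairs by making the pairs of each item parallel, and let $\rk$ and $\spn$ denote rank and span.
\begin{enumerate}
\item Put each pair $e$ in $R$ independently with probability $x_e$.
\item Go through all pairs $e=(i,t)$ from last to first. Writing $X^\theta=\{e'\in X:\nu_{e'}>\theta\}$, compute
\begin{gather*}
W_e=\overline f\big(i\mid I(R_{>e})\setminus\{i\}\big),\qquad \alpha_e=\sum_{e'\in R_{>e}}\omega(e,e')g_{e'},\\
\lambda_e=\inf\{\theta\ge0:e\notin\spn(R_{>e}^\theta)\},\qquad g_e=(W_e-\alpha_e-\lambda_e)^+,\qquad \nu_e=\lambda_e+g_e .
\end{gather*}
Define $\rho(X\mid U)=\int_0^\infty\big(\rk(X^\theta\cup U)-\rk(U)\big)\,d\theta$.
\item Go through $R$ from first to last, and let $U$ be the set of pairs selected so far. Select $e$ if no pair of $U$ covers it and $\rho(R_{\ge e}\mid U)>\rho(R_{>e}\mid U)$.
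\end{enumerate}

\paragraph{The policy $\pi^{crs}$} Let $b\le\beta$ and $b<1$, and let $\chi$ be the map of a monotone $(\beta,\gamma)$-balanced CRS for the point $\overline x$.
\begin{enumerate}
\item For $e=(i,t)$, put $\xi_e=-x_e\ln(1-\overline x(i))/\overline x(i)$. Put each pair $e$ in $R$ independently with probability $1-e^{-\xi_e}$, and compute $\chi(I(R))$.
\item Go through $R$ in order. Select $e=(i,t)$ if it is the last pair of $i$ in $R$, if $i\in\chi(I(R))$, and if no earlier pair of $R$ covers it. Otherwise simulate it. A simulated pair covers later pairs according to its simulated cost.
\end{enumerate}

\subsection{Performance Analysis}
In both analyses we measure the marginal value of an item against the items that come \emph{later}. Their states are still unobserved when the item is selected. This is why no relation between cost and utility is needed.

\begin{lemma}\label{lem:mat}
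The policy $\pi^{mat}$ is feasible, and $f_{avg}(\pi^{mat})\ge F(\overline x)/(1+2b)$.
\end{lemma}
\begin{proof}
Write $g(R)=\sum_{e\in R}g_e$ and $W(U)=\sum_{e\in U}W_e$. We prove that
\[
f_{avg}(\pi^{mat})\ge\E W(U)\ge\E g(R)\ge F(\overline x)/(1+2b).
\]

\emph{First inequality.} When $e=(i,t)$ is selected, let $J_e$ be the set of items in $I(R_{>e})\setminus\{i\}$ that are not yet selected. It contains all items selected later. Adding up marginal values in reverse order shows that the final utility is at least $\sum_{e\in U}f(i,\Phi(i)\mid\Phi_{J_e})$. The states of $J_e\cup\{i\}$ are unobserved when $e$ is selected. So the term of $e$ has conditional mean $\overline f(i\mid J_e)\ge W_e$.

\emph{Second inequality and feasibility.} Fix $R$. The difference $\rho(R_{\ge e}\mid U)-\rho(R_{>e}\mid U)$ is the length of the set
\[
\{\theta\in[0,\nu_e):e\notin\spn(R^\theta_{>e}\cup U)\}.
\]
It lies in $[0,g_e]$, and it equals $g_e$ when $U=\emptyset$. Hence $\rho(R\mid\emptyset)=g(R)$.

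Suppose that this difference is positive. Then $g_e>0$, so $W_e=\alpha_e+\nu_e$. Also $e\notin\spn(U)$, so the selected items are distinct and independent in the matroid. Finally, $e\notin\spn(R_{>e}^\theta\cup U)$ for all $\theta\ge\nu_e$. Comparing integrands below and above $\nu_e$ gives
\[
\rho(R_{\ge e}\mid U)=\nu_e+\rho(R_{>e}\mid U\cup\{e\}).
\]

Consider the potential $W(U)+\rho(X\mid U)$, where $X$ is the unexamined part of $R$. It starts at $g(R)$ and ends at $W(U)$. Selecting $e$ raises it by $\alpha_e$. Passing over an uncovered pair leaves it unchanged. Passing over a covered pair $e'$ lowers it by at most $g_{e'}$. When $e$ is selected, the expected sum of $g_{e'}$ over the pairs that it covers is $\alpha_e$. So the expected total change is nonnegative.

\emph{Third inequality.} The number $g_e$ depends only on $R_{>e}$. Thus
\[
\E g(R)=\sum_ex_e\E g_e\ge\E\sum_ex_e(W_e-\alpha_e-\lambda_e).
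\]
By \eqref{eq:load}, $\sum_ex_e\alpha_e\le b\,g(R)$. Since $\overline x\in bP$,
\[
\sum_ex_e\lambda_e\le\int_0^\infty\sum_{e\in\spn(R^\theta)}x_e\,d\theta\le b\int_0^\infty\rk(R^\theta)\,d\theta=b\,g(R).
\]
Let $u^e(i')$ be the sum of $x$ over the pairs of item $i'$ that come after $e$. The items $i'$ appear in $I(R_{>e})$ independently, with probabilities at most $u^e(i')$. So $\E W_e\ge\partial_iF(u^e)$ for $e=(i,t)$. The terms $x_e\partial_iF(u^e)=F(u^e+x_e\one_i)-F(u^e)$ telescope to $F(\overline x)$. Hence $(1+2b)\E g(R)\ge F(\overline x)$.
\end{proof}

\begin{lemma}\label{lem:crs}
The policy $\pi^{crs}$ is feasible, and $f_{avg}(\pi^{crs})\ge\gamma(1-b)F(\overline x)$.
\end{lemma}
\begin{proof}
The selected items lie in $\chi(I(R))$ and no selected pair is covered, so the policy is feasible. By the choice of $\xi$, the set $I(R)$ contains each $i$ independently with probability $\overline x(i)$.

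Given $R$ and $\chi(I(R))$, the real or simulated states $s_e$ of the pairs in $R$ are independent. Call a pair of $R$ \emph{last} if its item has no later pair in $R$. Let $\Psi_e$ be the state vector of the last pairs that come after $e$. Every selected pair is last, so the utility is at least the sum of $f(i,s_e\mid\Psi_e)$ over the selected pairs $e=(i,t)$. Whether $e$ is covered depends only on earlier states. So the expected utility given $R$ is at least
\[
\sum_{e=(i,t)\in R}\Pr[i\in\chi(I(R))\mid R]\cdot\prod_{e'\in R,\,e'<e}\big(1-\omega(e',e)\big)\cdot\overline f\big(i\mid I(R_{>e})\big).
\]
The third factor vanishes if $e$ is not last.

Given $e\in R$, all three factors are nonnegative and nonincreasing in the rest of $R$. By the Harris--FKG inequality, the mean of their product is at least the product of their means. The first mean is at least $\gamma$. Since $\overline x(i)\le b$ and $-\ln(1-u)/u$ is increasing, we have $\xi_{e'}\le-x_{e'}\ln(1-b)/b$. By convexity and \eqref{eq:load}, the second mean is
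\[
\prod_{e'<e}\Big(1-\big(1-\exp(-\xi_{e'})\big)\omega(e',e)\Big)\ge\exp\Big(-\sum_{e'<e}\xi_{e'}\omega(e',e)\Big)\ge1-b.
\]
The third factors sum over $e\in R$ to $\overline f(I(R))$, whose mean is $F(\overline x)$.
\end{proof}

The numbers $W_e$ in $\pi^{mat}$ are estimated by independent sampling, with expected absolute errors that sum to at most $\epsilon\mu$. The proof of Lemma~\ref{lem:mat} applies to the estimates, and it loses at most $\epsilon\mu$ in each of its first and third inequalities. Combining Lemma~\ref{lem:cg} with Lemmas~\ref{lem:mat} and~\ref{lem:crs}, and rescaling $\epsilon$, we obtain our second theorem.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, feasible policies with the following ratios can be computed and executed in time polynomial in $1/\epsilon$ and the binary input size.
\begin{enumerate}
\item If $\Iout$ is a matroid, the ratio is $\frac{1-e^{-b}}{1+2b}-\epsilon$ for any $b\in(0,1]$. It exceeds $0.212$ for $b=0.86$ and small $\epsilon$.
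\item If $P$ has a monotone $(\beta,\gamma)$-balanced CRS, the ratio is $\gamma(1-b)(1-e^{-b})-\epsilon$, where $b=\min\{\beta,0.44\}$.
\end{enumerate}
\end{theorem}

\subsection{Discussion on the Ratios}
The function $(1-b)(1-e^{-b})$ increases on $[0,0.44]$. So for all $\beta,\gamma>0$ and small enough $\epsilon$, the second part of Theorem~\ref{thm:general} is strictly better than \eqref{eq:tang}. For $\beta\ge0.44$, it gives $0.199\gamma$ in place of $0.111\gamma$. For matroids, the $(b,(1-e^{-b})/b)$-balanced schemes of \citet{chekuri} give about $0.099$ in \eqref{eq:tang}, and the first part more than doubles this.

We do not show that our ratios are optimal. The upper bound inherited from deterministic submodular maximization is $1-1/e$. The degree of the polynomial in Theorem~\ref{thm:main} grows as $2^{\mathrm{poly}(1/\epsilon)}$. We leave open whether $1/3$ can be reached for every matroid, or in time polynomial in $\log C$.

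\end{document}
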